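# A limit law for the uniform error of the empirical characteristic function on growing balls

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Consider independent copies $X_1,X_2,\dots$ of a random vector $X$ in $\mathbb R^d$, $d\ge1$, and put

$$C(t)=Ee^{i\langle t,X\rangle},\qquad C_n(t)=\frac1n\sum_{j=1}^n e^{i\langle t,X_j\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

Csörgő and Totik [6] showed that $\Delta_n(T_n)\to0$ almost surely when $\log T_n=o(n)$, and that this range cannot be enlarged if $C$ vanishes at infinity. Yukich [22] and Csörgő [5] then bounded the speed of convergence. Under a power tail condition the bounds in [5] have order $\sqrt{(\log T_n)/n}$ for $T_n\ge n^A$, and that paper asks whether they can be improved. Nonasymptotic upper bounds of the same order appear in [19].

To use $\Delta_n$ in a test or a confidence band, one needs its distribution as well as its order. On a fixed ball the limit, when it exists, is the supremum of a Gaussian process that depends on the whole of $C$ (Marcus [15]). Here we find the limit distribution on growing balls. If $X$ has finite variance and some power of $|C|$ is integrable, one formula covers **every** sequence $T_n\to\infty$, however slow or fast. It involves the law of $X$ only through the determinant of its covariance matrix. For radii of at most exponential growth a weaker condition on $C$ suffices.

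We assume throughout that $E|X|^2<\infty$. We write $\Sigma$ for the covariance matrix, $|D|$ for the volume of a set $D$, and $v_d$ for the volume of the unit ball. The two conditions are as follows.

**(A)** $\int|C(t)|^\nu dt<\infty$ for some $1\le\nu<\infty$.

**(B)** $\limsup_{|t|\to\infty}|C(t)|<1$, and for each $\eta>0$ the set $\{|t|\le T:|C(t)|>\eta/\log T\}$ has volume $T^{o(1)}$ as $T\to\infty$.

Condition (A) holds for every bounded density, and it implies (B). So does Berman's condition $C(t)\log|t|\to0$. Some assumption of this kind is needed already for the maxima of stationary Gaussian processes [2], [17].

Condition (B) also holds for every nondegenerate self-similar law on the line, including the Cantor distribution, for which $C$ does not tend to zero. Indeed, splitting such a law into copies of size comparable to $1/|t|$ gives the first requirement. The second follows from Tsujii's theorem [20]: for each $\delta>0$ there is a $c>0$ such that $\{|t|\le T:|C(t)|\ge T^{-c}\}$ has measure $O(T^\delta)$.

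Let $I_m$ denote the modified Bessel functions, and let

$$J(a)=\sup_{\kappa\ge0}\{\kappa a-\log I_0(\kappa)\},\qquad 0\le a<1,$$

be the Cramér transform of the cosine of a uniform angle. It increases convexly from $0$ to $\infty$, with

$$J(a)=a^2+\frac{a^4}4+O(a^6)\quad(a\to0),\qquad J(a)=\frac12\log\frac{\pi}{e(1-a)}+o(1)\quad(a\to1).\tag{1}$$

Define

$$\lambda_n(a)=\sqrt{\det\Sigma}\,\Big(\frac{naJ'(a)}{2\pi}\Big)^{d/2}\Big(\frac{aJ''(a)}{J'(a)}\Big)^{1/2}e^{-nJ(a)},\qquad 0<a<1,$$

and $\lambda_n(a)=0$ otherwise. Call levels $a_n$ and radii $T_n$ *matched* if $na_n^2\to\infty$ and $T_n^d\lambda_n(a_n)=1$ for large $n$.

Either sequence may be prescribed. Given any $T_n\to\infty$, the largest root of this equation is a matched level. This is because $\lambda_n(1-)=0$ for $n>d+1$, while $\lambda_n(u/\sqrt n)$ has a positive limit for each $u>0$.

**Theorem.** *Let $E|X|^2<\infty$ and let $a_n,T_n$ be matched. Suppose either that* (A) *holds, or that* (B) *holds and $\log T_n=O(n)$. Put*

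$$M_n(D)=nJ'(a_n)\Big(\sup_{t\in T_nD}|C_n(t)-C(t)|-a_n\Big).$$

*If $D_1,\dots,D_r$ are disjoint bounded Jordan measurable sets with $D_i=-D_i$, then for all real $x_1,\dots,x_r$,*

$$P\{M_n(D_i)\le x_i,\ 1\le i\le r\}\to\exp\Big\{-\frac12\sum_{i=1}^r|D_i|e^{-x_i}\Big\}.$$

*In particular,*

$$P\{nJ'(a_n)(\Delta_n(T_n)-a_n)\le x\}\to\exp\{-\tfrac12v_de^{-x}\}.$$

The first consequence gives confidence bands with asymptotically exact coverage. It also gives the law of the radius at which a prescribed accuracy is first lost, and the law of the first recurrence of $|C_n|$ to a high level.

**Corollary 1.** *Under the conditions of the Theorem, each of the following converges in distribution to the standard exponential law:*

(i) $\frac12v_dT_n^d\lambda_n(\Delta_n(T_n))$, *also when $\Sigma$ is replaced by the sample covariance matrix;*

(ii) $\frac12v_d\lambda_n(a_n)\tau_n^d$, *where* $\tau_n=\inf\{|t|:|C_n(t)-C(t)|>a_n\}$;

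(iii) *the same expression with $\tau_n=\inf\{|t|:|t|\ge R,\ |C_n(t)|>a_n\}$, if $R$ is fixed and* $\sup_{|t|\ge R}|C(t)|<\liminf a_n$.

The second consequence answers the question of [5] for our distributions, with the exact constant.

**Corollary 2.** *Suppose that $E|X|^2<\infty$ and* (B) *holds. If $\log T_n/\log\log n\to\infty$ and $\log T_n=O(n)$, then*

$$\Delta_n(T_n)\sim J^{-1}\Big(\frac{d\log T_n}n\Big)\qquad\text{almost surely.}$$

Thus the three upper limits $S_1(A,k)$, $S_2(A)$, $S_3(A)$ of [5] are then limits, equal to $\sqrt d$, $\sqrt d$ and $\sqrt{dA}$.

The examples below follow by substituting (1). In them $\mathcal G$ has distribution function $\exp\{-e^{-x}\}$.

**Example (1).** Assume (B), $T_n\to\infty$ and $(\log T_n)/\sqrt n\to c\in[0,\infty)$. Then

$$n\Delta_n^2(T_n)-d\log T_n-\frac d2\log\frac{d\log T_n}{\pi}-\log\frac{v_d\sqrt{\det\Sigma}}2\ \Rightarrow\ \mathcal G-\frac{c^2d^2}4.$$

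For $c=0$ this is the law suggested by Gaussian approximation. That prediction therefore fails at radius $e^{c\sqrt n}$, long before consistency fails.

**Example (2).** Assume (B) and $T_n=e^{cn}$, $c>0$. Then $\Delta_n(T_n)\to a=J^{-1}(cd)$ almost surely, and

$$nJ'(a)(\Delta_n(T_n)-a)-\frac d2\log n$$

converges in distribution to a translate of $\mathcal G$.

**Example (3).** Assume (A) and $(\log T_n)/n\to\infty$. Then

$$T_n^{2d/(n-d-1)}\big(1-\Delta_n(T_n)\big)\to\pi/e\qquad\text{in probability.}$$

Related maxima have been studied in other settings. Davis and Mikosch [7] proved a Gumbel law for the periodogram, where the number of frequencies is polynomial in $n$ and Gaussian approximation applies. The maximum of $|C_n|$ away from the origin is the peak sidelobe of a random antenna array. Donvito and Kassam [9] bounded it by counting upcrossings, and Krishnamurthy et al. [13] obtained a Gumbel limit as the number of sampled directions increases.

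For fixed $n$, the mean frequency of level crossings of trigonometric sums goes back to Kac [11]. Campos Venuti [4] computes mean quantum recurrence times in the Gaussian approximation, and Kotowski and Oszmaniec [12] bound the first recurrence time from above and below. For fixed $n$ and shrinking targets, Dettmann, Marklof and Strömbergsson [8] express the limit laws of hitting times through random lattices. We know of no earlier limit theorem for $\Delta_n(T_n)$ beyond the Gaussian range.

Our proof uses exponential tilting and a local limit theorem, in the tradition of Bahadur and Ranga Rao [1] and of the methods for random fields described by Yakir [21]. The obstacle particular to $C_n$ is that it is almost periodic. Peaks at $t_1$ and $t_2$ influence its values at $2t_1$, $t_1/2$, $t_1+t_2$ and other rational combinations, however distant. The main step, Lemma 6, shows that these resonances produce no extra peaks. It plays the part that the estimate of linearly dependent vectors plays in Södergren's Poisson theorem for random lattices [18].

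The case of infinite variance is not treated here.

## Proof of Theorem

An affine change of $X$ preserves the hypotheses and the assertion, so assume $EX=0$ and $\Sigma=I$. Then $|C(t)-C(t')|\le|t-t'|$. We write $a,T$ for $a_n,T_n$. The positive constants $K,c$ may depend on fixed parameters. All estimates are for large $n$ and are uniform in the points considered.

Put $\kappa=J'(a)$. Let $\varphi$ have the von Mises density

$$g(\varphi)=\frac{e^{\kappa\cos\varphi}}{I_0(\kappa)}=\sum_m g_me^{im\varphi},\qquad g_m=\frac{I_m(\kappa)}{I_0(\kappa)},$$

relative to the uniform law on $(-\pi,\pi]$. The $g_m$ are positive and strictly decreasing in $|m|$, and

$$E\cos\varphi=g_1=a,\qquad \operatorname{Var}\cos\varphi=1/J''(a),\qquad E\sin^2\varphi=a/\kappa.$$

As $\kappa\to\infty$, we have $I_0(\kappa)\sim e^\kappa/\sqrt{2\pi\kappa}$, and $\sqrt\kappa\,\varphi$ tends to the standard normal law with all moments. Shifting the contour in the Fourier integral for $I_m(y)$ by $\pm i/\sqrt y$ gives

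$$e^{-y}I_m(y)\le Ky^{-1/2}e^{-|m|/\sqrt y},\qquad y\ge1.\tag{2}$$

Choose $\rho\sim\sqrt{n\kappa a}$ with $2\pi\rho$ an integer, and put

$$s^2=\frac{n\kappa^2}{J''(a)},\qquad p_n=\frac{e^{-nJ(a)}}{s\sqrt{2\pi}}.$$

The matching equation becomes

$$2\pi\rho^{d+1}T^d\cdot(2\pi)^{-(d+1)/2}p_n\to1.\tag{3}$$

By passing to subsequences we may assume one of two cases.

*Case I: $\kappa$ is bounded.* Then (B) holds, $a\asymp\kappa$, and $s^2\asymp\rho^2\asymp n\kappa^2\asymp\log T\to\infty$.

*Case II: $\kappa\to\infty$.* Then $s^2\sim n/2$, $\rho^2\sim n\kappa$, $\kappa(1-a)\to1/2$ and $d\log T\sim\frac n2\log\kappa$. In particular (A) holds.

In both cases $\rho=T^{o(1)}$.

Let $Y=(X,1)$ and $Y_j=(X_j,1)$, so that $EYY^{\mathsf T}=I$. For $z=(t,\theta)\in\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)$ set

$$\psi(z)=E\cos\langle z,Y\rangle,\qquad H(z)=\kappa\sum_{j=1}^n\big(\cos\langle z,Y_j\rangle-\psi(z)-a\big).$$

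Then $\max_\theta H(t,\theta)=n\kappa(|C_n(t)-C(t)|-a)$. *Grid points* are points $z$ whose coordinates are multiples of $1/\rho$.

**Free tuples.** A set in $\mathbb R^d$, depending on $n$, is *thin* if it can be covered by $T^{o(1)}$ unit balls. We can choose $\varepsilon=T^{-o(1)}$ so that

$$S=\{|t|\le T^2:|C(t)|>\varepsilon\}$$

is thin, with $\varepsilon\rho^2\to0$ in Case I, and $\varepsilon\rho^\beta\to0$ for every $\beta$ in Case II. Indeed, (B) with a diagonal argument, or (A), gives such an $\varepsilon$ for which $\{|t|\le2T^2:|C|>\varepsilon/2\}$ has volume $T^{o(1)}$. That set contains the ball of radius $\varepsilon/2$ about each point of $S$.

Let $L=\lceil\rho^2\rceil$, so that $L/\kappa\to\infty$. For a tuple $\mathbf z=(z_1,\dots,z_k)$ with $k$ fixed and $|t_l|=O(T)$, write $m\mathbf t=\sum m_lt_l$ and $m\mathbf z=\sum m_lz_l$ for $m\in\mathbb Z^k$. Call the tuple *free* if

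$$\operatorname{dist}(m\mathbf t,\ qS+q'S)>L^2\quad\text{whenever }0<|m|_\infty\le2L^2,\quad q,q'\in\mathbb Z,\quad |q|,|q'|\le L.$$

Here $qS$ is the dilate of $S$. Since $L=T^{o(1)}$, the following holds for $k\ge0$:

$$\text{if }\mathbf z\text{ is free, the set of }t\text{ for which }(\mathbf z,(t,\theta))\text{ is not free is thin.}\tag{4}$$

For a free tuple put $h=(H(z_1),\dots,H(z_k))$, and let $P^*$ be the probability with density proportional to $\exp\sum h_l$. For $k=0$ it is $P$. Under $P^*$ the observations are still independent and identically distributed. The density of each, relative to its original law, is $G/EG$, where $G=\prod_lg(\langle z_l,Y\rangle)$.

**Lemma 1.** *Let $\mathbf z$ be free. For $i$ in a fixed finite set, take $l(i)\in\{1,\dots,k\}$, vectors $u_i\in\mathbb R^{d+1}$ with $|u_i|\le1$, and bounded complex $\zeta_i$. Assume $\operatorname{Re}\zeta_i\ge0$ and $\sum_{l(i)=l}\operatorname{Re}\zeta_i=1$ for each $l$. Put $z_i'=z_{l(i)}+u_i$. If $U_1,\dots,U_k$ are uniform angles, independent of each other and of $Y$, then*

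$$E\exp\Big\{\kappa\sum_i\zeta_i\big(\cos\langle z_i',Y\rangle-\psi(z_i')\big)\Big\}=E\exp\Big\{\kappa\sum_i\zeta_i\cos(U_{l(i)}+\langle u_i,Y\rangle)\Big\}+o\Big(\frac{I_0(\kappa)^k}n\Big).$$

*In Case II, also $EG=1+o(1/n)$ and $E^*e^{i\langle u,X\rangle}=C(u)+o(1/n)$ for $|u|\le2$.*

*Proof.* First omit the centring terms $\psi(z_i')$, whose moduli are at most $\varepsilon$. Expand each factor by $e^{y\cos\phi}=\sum_m I_m(y)e^{im\phi}$.

The multi-indices $(m_i)$ with $\sum_{l(i)=l}m_i=0$ for every $l$ give exactly the expectation on the right. Since $|I_m(\zeta_i\kappa)|\le e^{K\kappa}(K\kappa)^{|m|}/|m|!$, those with $\max|m_i|>L$ have total absolute weight at most $\kappa^2e^{-L}$. By freeness, every remaining term carries a value of $C$ of modulus at most $\varepsilon$.

In Case II there are at most $\rho^K$ such terms. Each coefficient has modulus at most $e^{k\kappa}\le K\kappa^{k/2}I_0(\kappa)^k$. Centring multiplies the expression, whose modulus is at most $e^{k\kappa}$, by $1+O(\kappa\varepsilon)$. As $n$ and $\kappa$ are $O(\rho^2)$, the claim follows. Expanding $G$ in the same way gives the last assertions.

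In Case I the terms with $\sum|m_i|=1$ give $\kappa\sum\zeta_i\psi(z_i')+O(\kappa^3\varepsilon)$, and the other remaining terms give $O(\kappa^2\varepsilon)$. The main term is $1+O(\kappa)$, so centring cancels the linear term. The error left is $O(\kappa^2(\varepsilon+e^{-L}))=o(1/n)$. ∎

In particular $E\exp\sum h_l\sim e^{-knJ(a)}$. With $Q=(s\sqrt{2\pi})^kP^*$, every event $\mathcal E$ therefore satisfies

$$P(\mathcal E)=(1+o(1))\,p_n^k\int_{\mathcal E}e^{-\sum h_l}\,dQ.\tag{5}$$

**Local behaviour.** Finite variance allows us to choose $b\to\infty$ with $b=o(\sqrt n)$ and $nE\min(1,|X|/b)^4\to0$. Let $\Omega_n=\{\max_j|X_j|\le b\}$.

We shall often split the sample into two halves. Quantities belonging to a half, including $H$ and $\Omega_n$, are defined by restricting $j$ to that half.

**Lemma 2.** *Let $\mathbf z$ be free, $k\ge0$. Then $P^*(\Omega_n)\to1$. For any $z$ and fixed $R$, one can write $H(z+w/\rho)=H_1(w)+H_2(w)$ on $|w|\le R$, where the second derivatives of $H_1$ are bounded by $\Gamma_1$, $|H_2|\le\Gamma_2$, and*

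$$E^*\Gamma_2\to0,\qquad E^*[e^{\beta(\Gamma_1+\Gamma_2)};\Omega_n]\le K_\beta\quad\text{for every }\beta>0.$$

*In Case II, $\Gamma_1+\Gamma_2=o(n)$ uniformly on $\Omega_n$. All this also holds for either half.*

*Proof.* Consider Case II. For $j=1,2$, the average of $(1-\cos\langle u,x\rangle)^j$ over $|u|\le1/b$ is comparable to $\min(1,|x|/b)^{2j}$. Hence Lemma 1 gives

$$nP^*\{|X|>b\}\to0,\qquad E^*[|X|^2;|X|\le b]\le K.$$

Take $H_2=0$ and $\Gamma_1=K+Kn^{-1}\sum|X_j|^2$. The claims follow from $b^2=o(n)$ and $E^*[e^{\beta|X|^2/n};|X|\le b]\le1+K_\beta/n$.

In Case I, $G/EG=1+O(\kappa)$ uniformly, so $P^*(\Omega_n)\to1$. With $\phi=\langle z,Y\rangle$ and $\delta=\langle w,Y\rangle/\rho$, define

$$f_w(Y)=\cos(\phi+\delta)-\cos\phi+\delta\sin\phi\,\mathbf 1\{|Y|\le\rho\},\qquad H_2(w)=\kappa\sum_j\big(f_w(Y_j)-E^*f_w\big).$$

Then $H_1$ is an affine function of $w$ plus $n\kappa E[(G/EG-1)\cos(\phi+\delta)]$. Its second derivatives are at most $Kn\kappa^2/\rho^2\le K$.

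As a function of $\langle w,Y\rangle$, $|w|\le R$, the quantity $f_w$ vanishes at zero and has Lipschitz constant $\ell=K\rho^{-1}\min(1,|Y|/\rho)$. For $\Gamma_2=\sup|H_2|$, symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12] give

$$E^*\Gamma_2\le4R\kappa\big(nE^*\ell^2|Y|^2\big)^{1/2}\to0.$$

Finally we use Bousquet's inequality [3]. If $Z=\sup_f|\sum_jf(X_j)|$ over a separable class of centred functions with $|f|\le1$ and variance at most $\sigma^2$, then

$$\log Ee^{\beta(Z-EZ)}\le(n\sigma^2+2EZ)(e^\beta-1-\beta),\qquad\beta\ge0.$$

It applies to a constant multiple of $\Gamma_2$, because $|\kappa f_w|\le K$ and $n\kappa^2E^*f_w^2\le K$. ∎

Put $W_l(w)=H(z_l+w/\rho)-H(z_l)$.

**Lemma 3.** *Let $\mathbf z$ be free.*

(i) *If $\mathcal E$ depends on only one half of the sample, then $Q(\mathcal E,\ h\in y+[0,1]^k)\le KP^*(\mathcal E)$ for all $y$.*

(ii) *Restrict $Q$ to $\Omega_n\cap\{|h|_\infty\le R\}$, with $R$ fixed. Its image under $(h,W_1,\dots,W_k)$ converges weakly to the product of Lebesgue measure on $[-R,R]^k$ and the law of the paraboloids*

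$$w\mapsto\langle\xi_l,w\rangle-|w|^2/2,\qquad 1\le l\le k.$$

*Here the $\xi_l$ are independent standard normal vectors in $\mathbb R^{d+1}$, and functions carry the topology of locally uniform convergence.*

*Proof.* Let $V$ be a fixed real linear combination of values $W_l(w)$, and let $V_\infty$ be the same combination for the paraboloids. Put $\chi(\tau)=E^*e^{i\langle\tau,h\rangle+iV}$. This is the $n$th power of a factor belonging to one observation.

By Lemma 1, for bounded $\tau$ that factor changes by $o(1/n)$ if we drop $\psi$, give $Y$ its original law, and replace the angles $\langle z_l,Y\rangle$ by independent copies $\varphi_l$ of $\varphi$, independent of $Y$. In this model, with $\delta=\langle w,Y\rangle/\rho$, one observation contributes $\kappa(\cos\varphi_l-a)$ to $h_l$. To $W_l(w)$ it contributes

$$-\kappa\delta\sin\varphi_l-\kappa a(1-\cos\delta)+Z,\tag{6}$$

where

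$$Z=\kappa(\delta-\sin\delta)\sin\varphi_l-\kappa(1-\cos\delta)(\cos\varphi_l-a).$$

We have $EZ=0$ and $nEZ^2\le K\rho^2E\min(\delta^2,\delta^4)\to0$. The sum of the middle terms in (6) tends to $-|w|^2/2$, since $\rho^2(1-\cos\delta)\to\langle w,Y\rangle^2/2$ in $L^1$. The standardized sine and cosine of $\varphi$ are uncorrelated, with fourth moments bounded uniformly in $\kappa$. Lindeberg's theorem now gives

$$\chi(\tau/s)\to e^{-|\tau|^2/2}Ee^{iV_\infty}.\tag{7}$$

The standardized laws of $\cos\varphi$, including their limits at $\kappa=0$ and $\kappa=\infty$, form a compact family of atomless laws with bounded fourth moments. Their characteristic functions are therefore at most $e^{-cy^2}$ in modulus for $y$ in any fixed bounded interval. Since $s^2/n$ is bounded, the contribution $A$ of one observation to $\langle\tau,h\rangle$ satisfies $1-|Ee^{iA}|\ge cs^2|\tau|^2/n$.

By (6), its contribution $B$ to $V$ satisfies $E|e^{iB}-1|^2\le K/n$. The identity $2(1-|Ee^{iA}|)=\min_\omega E|e^{iA}-e^{i\omega}|^2$ and the triangle inequality give

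$$1-|Ee^{i(A+B)}|\ge\tfrac12(1-|Ee^{iA}|)-\tfrac12E|e^{iB}-1|^2.$$

Hence

$$|\chi(\tau)|\le Ke^{-cs^2|\tau|^2}\qquad\text{for bounded }\tau,\tag{8}$$

and likewise for either half.

Esseen's inequality [10] bounds the probability of any unit cube by a constant times the integral of the modulus of the characteristic function over the unit ball. Apply it, with $V=0$, to the half on which $\mathcal E$ does not depend. This proves (i).

Take a strictly positive integrable function $\Phi(y)=\int\hat\Phi(\tau)e^{i\langle\tau,y\rangle}d\tau$, with $\hat\Phi$ continuous and compactly supported. By (7), (8) and dominated convergence,

$$\int\Phi(h)e^{i\langle\sigma,h\rangle+iV}dQ=(2\pi)^{k/2}\int\hat\Phi(\tau/s-\sigma)\chi(\tau/s)\,d\tau\ \to\ Ee^{iV_\infty}\int\Phi(y)e^{i\langle\sigma,y\rangle}dy.$$

Lévy's continuity theorem gives the finite-dimensional convergence in (ii). The restriction to $\Omega_n$ is harmless by (i).

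Finally, apply (i) and Lemma 2 to each half. On any fixed ball, outside a set of arbitrarily small restricted $Q$-measure, $W_l$ is uniformly within $o(1)$ of a function with bounded second derivatives. Together with finite-dimensional convergence this gives tightness. ∎

**Peaks.** Fix $x=\min x_i$. For $y\ge x$, call a grid point $z$ a *$y$-peak* if $\Omega_n$ occurs and the maximum of $H(z+w/\rho)$ over $|w|_\infty\le1$ exceeds $y$ and is attained at some $w$ with $|w|_\infty\le1/2$. Put

$$\Gamma(z)=4\inf_{\ell\text{ affine}}\ \sup_{|w|_\infty\le1}|H(z+w/\rho)-\ell(w)|,$$

and call $z$ *high* if $\Omega_n$ occurs and $H(z)+\Gamma(z)\ge x$. The variable $\Gamma(z)$ is at most the sum of its versions for the two halves. It is also at most $K(\Gamma_1+\Gamma_2)$, so Lemma 2 applies to it.

Every peak is high, as one sees from the second difference at $0,w,2w$, where $w$ is the maximizer. Also, on $\Omega_n$, a grid cube in which $H$ exceeds $x$ has a high vertex, namely the vertex where $H$ is largest. This is because an affine function on a cube attains its maximum at a vertex.

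**Lemma 4.** *For a free tuple of grid points, $P\{\text{all }z_l\text{ are high}\}\le Kp_n^k$, and*

$$P\{\text{all }z_l\text{ are high},\ |h|_\infty>R\}\le Ke^{-R/2}p_n^k,\qquad R>0.\tag{9}$$

*For fixed $y_l\ge x$,*

$$P\{z_l\text{ is a }y_l\text{-peak for all }l\}\sim\prod_{l=1}^k(2\pi)^{-(d+1)/2}p_ne^{-y_l}.\tag{10}$$

*Proof.* Suppose that all $z_l$ are high and $h\in m+[0,1]^k$, $m\in\mathbb Z^k$. Take $l$ with $m_l$ smallest. For one of the halves, $\Gamma(z_l)\ge(x-m_l-1)/2$. By Lemmas 2 and 3(i), the event in question has $Q$-measure at most $K\exp\{-2k\max(0,-m_l)\}$. By (5), its probability is at most $Kp_n^ke^{-|m|_1}$. Summing over $m$ gives the two bounds.

For a limiting paraboloid, the peak condition reads $|\xi_l|_\infty\le1/2$ and $h_l+|\xi_l|^2/2>y_l$. The condition defines a continuity set of the limit measure, and

$$\int_{|\xi|_\infty\le1/2}\int_{y-|\xi|^2/2}^\infty e^{-u}e^{-|\xi|^2/2}\,du\,d\xi=e^{-y}.$$

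Thus (10) follows from (5), (9) and Lemma 3(ii). ∎

**Resonances.** In Case II we need the following estimate, with $\gamma=1/(\nu+d)$:

$$\delta\sum_{j\in\mathbb Z}e^{-\delta|j|}|C(jv)|\le K\min\Big\{1,\frac{\delta}{\min(1,|v|)}\Big\}^\gamma,\qquad 0<\delta\le1.\tag{11}$$

The Lipschitz property gives $|C(t)|^{\nu+d}\le K\int_{|u-t|\le1/2}|C(u)|^\nu du$. Hence $\sum_j|C(jv)|^{\nu+d}\le K/\min(1,|v|)$. Hölder's inequality and the bound $|C|\le1$ then give (11).

**Lemma 5.** *If $\mathcal N$ is thin, then $P\{H(t,\theta)>x\text{ for some }t\in\mathcal N\text{ and some }\theta\}\to0$.*

*Proof.* In Case I, $EH(z)\sim-\rho^2$. Hoeffding's inequality and Lemma 2 give $P\{z\text{ is high}\}\le Ke^{-c\rho^2}$, which is at most a fixed negative power of $T$. Only $T^{o(1)}$ vertices need be considered.

In Case II, the points $|t|\le R$ are covered by uniform consistency on fixed balls. For the others put $\eta(t)=\max(1/\kappa,|C(t)|)$, which is uniformly small when $R$ is large. An exceedance at $t$ implies $|C_n(t)|\ge1-2\eta(t)$.

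Divide these points of $\mathcal N$ into classes $\eta/2<\eta(t)\le\eta$, where $\eta=2^i/\kappa$, $i\ge0$. The product of a class with the circle has an $\eta$-net of size $\eta^{-o(n)}$. For $i\ge1$, (A) gives the bound $K\eta^{-\nu-d-1}$. For $i=0$, thinness gives $T^{o(1)}=\kappa^{o(n)}$.

With probability tending to one, $\sum|Y_j|\le Kn$. On this event an exceedance in a class produces a net point $z$ with $\sum_j(1-\cos\langle z,Y_j\rangle)\le Kn\eta$. By Markov's inequality, (2) and (11), for a given net point this has probability at most

$$\big(e^KEe^{-(1-\cos\langle z,Y\rangle)/\eta}\big)^n\le(K\eta^{\gamma/2})^n.$$

The sum over all nets tends to zero if $R$ is large enough. ∎

**Lemma 6.** *Let $D$ be a compact subset of an open half-space whose boundary passes through the origin. Let $\mathbf z$ be a free tuple of grid points with $t_l\in TD$, $k\ge1$. Let $\mathcal Z$ consist of the other grid points $z$, with $t\in TD$, such that $z$ is free but $(\mathbf z,z)$ is not. Then*

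$$P\{z_1,\dots,z_k\text{ and some }z\in\mathcal Z\text{ are }x\text{-peaks}\}=o(p_n^k).$$

*Proof.* By (9) and (5), it suffices to restrict to $|h|_\infty\le R$ and show that the $Q$-measure tends to zero.

Choose $R_0\ge1$ with $E[\langle u,Y\rangle^2;|Y|\le R_0]\ge|u|^2/2$ for all $u$. Set $r_n=1/R_0$ in Case I and $r_n=R_2/\sqrt\kappa$ in Case II, with a constant $R_2$ fixed below. Call $z$ *near* if it is within $r_n$ of some $z_l$, and *far* otherwise.

*Near points.* Write $z=z_l+w/\rho$, where $w\in\mathbb Z^{d+1}$ and $0<|w|\le r_n\rho$. For fixed $w$, the conditions on the positions of the maxima at $z_l$ and $z$ define a closed set of functions $W_l$. A paraboloid belongs to it only if $|\xi_l|_\infty\le1/2$ and $|\xi_l-w|_\infty\le1/2$, which has probability zero. By Lemma 3(ii), each fixed $w$ contributes $o(1)$.

To sum over $w$, use Lemma 1 with weights $\frac12,\frac12$ at $z_l,z$ and weight $1$ at the other points of the tuple. With $\delta=\langle w,Y\rangle/\rho$, the factor of one observation in $E^*e^{W_l(w)/2}$ is

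$$E\frac{I_0(\kappa\cos(\delta/2))}{I_0(\kappa)}+o(1/n)\le Ee^{-(1-|\cos(\delta/2)|)\log I_0(\kappa)}+o(1/n)\le1-\frac{c|w|^2}n.$$

The first inequality uses the convexity of $\log I_0$. For the second, note that $\log I_0(\kappa)\asymp\rho^2/n$, and that on $|Y|\le R_0$ we have $|\delta|\le1$ and $\delta^2\log I_0(\kappa)\le K$.

If $z$ is high and $|h|_\infty\le R$, then $W_l(w)+\Gamma(z)\ge(x-R)/2$ for one of the halves. For that half, the Cauchy–Schwarz inequality and Lemma 2 give

$$E^*[e^{(W_l(w)+\Gamma(z))/4};\Omega_n]\le Ke^{-c|w|^2}.$$

By Markov's inequality and Lemma 3(i), the contribution of $w$ is at most $Ke^{-c|w|^2}$. Dominated convergence disposes of all near points.

For the far points it is enough to prove

$$\sum_{z\in\mathcal Z\text{ far}}P^*\{z\text{ is high}\}=o(s^{-k}).\tag{12}$$

For $m\in\mathbb Z^k$ write $g_m=\prod_lg_{m_l}$, and let $e_l$ be the unit vectors. The choice of $D$ ensures that $|t|\ge cT$ and $|t+t_l|\ge cT$.

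*Far points, Case I.* Here $\sum_{m\ne0}g_m=O(\kappa)$, $EG=1+o(\kappa)$, and

$$E[G\cos\langle z,Y\rangle]=\sum_mg_m\psi(z-m\mathbf z).$$

By freeness, at most one $m$ with $|m|_\infty\le L$ has $t-m\mathbf t\in S$. Hence $E^*\cos\langle z,Y\rangle-\psi(z)$ is, up to $o(\kappa)$, either zero or a single term $g_m\psi(z-m\mathbf z)$ with $m\ne0$.

If $m=\pm e_l$, then $g_m=a$ and $\psi(z-m\mathbf z)\le1-c$. Indeed, the first part of (B) bounds $\psi$ away from $1$ outside any neighbourhood of the origin. For other $m$ we have $g_m\le\max(a^2,g_2)\le(1-c)a$, since $\kappa$ is bounded. Thus $E^*H(z)\le-c\rho^2$.

Hoeffding's inequality and Lemma 2 now give $P^*\{z\text{ is high}\}\le T^{-c}$. By (4), $\mathcal Z$ has at most $T^{o(1)}$ points, and (12) follows.

*Far points, Case II.* Put

$$\Psi(z)=E^*\exp\{-\tfrac\kappa2(1-\cos\langle z,Y\rangle)\}.$$

If $z$ is high, then $H(z)\ge-o(n)$ by Lemma 2. Since $z$ is free, $\kappa\psi(z)\to0$. As $\kappa(1-a)\to\frac12$, we obtain

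$$\frac\kappa2\sum_j(1-\cos\langle z,Y_j\rangle)\le n\big(\tfrac14+o(1)\big).$$

Because $e^{1/4}<1.3$, Markov's inequality gives $P^*\{z\text{ is high}\}\le(1.3\,\Psi(z))^n$. For fixed $t$, the sum of $\Psi(t,\theta)$ over the grid values of $\theta$ is at most $K\rho/\sqrt\kappa\le K\sqrt n$. So the contribution of one $t$ to (12) is at most

$$K\sqrt n\,\big(1.3\max_\theta\Psi(t,\theta)\big)^{n-1},\tag{13}$$

where the maximum is over far points.

With $f_q=e^{-\kappa/2}I_q(\kappa/2)$ we have

$$\Psi(z)\,EG=\sum_{q,m}f_qg_m\psi(qz-m\mathbf z).$$

Call $(q,m)\ne0$ a *relation* if $|q|,|m|_\infty\le L$ and $qt-m\mathbf t\in S$. As in Lemma 1, the nonzero pairs that are not relations contribute $o(\kappa^{-1/2})$.

Freeness of $\mathbf z$ forces $q\ne0$ in a relation. For two relations, $(qm'-q'm)\mathbf t\in q'S-qS$, so freeness also forces $qm'=q'm$. Thus all relations are multiples of one primitive vector $(q,m)$ with $q\ge1$. With $v=qt-m\mathbf t$,

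$$\Psi(z)\le(1+o(1))\sum_{j\in\mathbb Z}f_{jq}g_{jm}|C(jv)|+\kappa^{-1/2}.\tag{14}$$

If there is no relation, only the term $j=0$ is needed. Define

$$\Lambda(t)=\min\{\sqrt\kappa,\ \max(q+|m|_1,\sqrt\kappa\,|v|)\},$$

with $\Lambda(t)=\sqrt\kappa$ if there is no relation. From (2), and from (11) with $\delta=\min\{1,(q+|m|_1)/\sqrt\kappa\}$, we get

$$\Psi(z)\le K\Lambda(t)^{-\gamma}.$$

For $2\le y<\sqrt\kappa$, at most $Kn^{d/2}y^{k+d+1}$ grid values of $t$ have $\Lambda(t)\le y$. By (4), at most $T^{o(1)}=\kappa^{o(n)}$ values occur in $\mathcal Z$ altogether. So the count is at most $y^{o(n)}$, uniformly in $y\ge2$. Summing (13) over dyadic ranges of $\Lambda$, we see that the values with $\Lambda(t)>R_1$ contribute at most $2^{-n}$, if the constant $R_1$ is large enough.

There remain $O(n^{d/2})$ values of $t$, for which $q+|m|_1\le R_1$ and $|v|\le R_1/\sqrt\kappa$. Here $m\ne0$, since $|t|\ge cT$. By (2) and the normal limit of the von Mises law,

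$$\sum_jf_{jq}g_{jm}\to\frac1{\sqrt\pi}\int_{-\infty}^\infty e^{-(q^2+|m|^2/2)y^2}dy=\frac1{\sqrt{q^2+|m|^2/2}}.$$

Unless $q=1$ and $m=\pm e_l$, this limit is at most $1/\sqrt2$, and (14) gives $\Psi(z)\le3/4$.

The pair $(1,-e_l)$ is excluded by $|t+t_l|\ge cT$. For $(1,e_l)$ we have $|t-t_l|\le R_1/\sqrt\kappa$. Since $z$ is far, the angular distance from $\theta$ to $\theta_l$ is then at least $(R_2-R_1)/\sqrt\kappa$. By Lemma 1, both $X$ and $\kappa(1-\cos\langle z_l,Y\rangle)$ are tight under $P^*$. We can therefore fix $R_2$ so large that $\Psi(z)\le3/4$ in this case too.

As $1.3\cdot\frac34<1$, the bound (13) is exponentially small for all remaining $t$. Since $s^2\sim n/2$, this proves (12). ∎

**Counting the peaks.** By (4) and Lemma 5, with probability tending to one $H$ does not exceed $x$ within distance $1$ of any $t=O(T)$ that is not free. On $\Omega_n$, any other exceedance gives a free high vertex. Lemma 4 and (3) therefore show that

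$$\limsup P\{M_n(D')>x\}\le K|D'|\tag{15}$$

for all Jordan measurable subsets $D'$ of a fixed bounded set.

Since $H(-z)=H(z)$, we may replace each $D_i$ by its intersection with a fixed closed half-space through the origin, which halves its volume. By (15), we may then assume that the $D_i$ are disjoint compact Jordan sets inside the open half-space. It remains to obtain the limit $e^{-\mu}$, where $\mu=\sum|D_i|e^{-x_i}$.

Let $N$ count the free grid points that, for some $i$, are $x_i$-peaks with $t\in TD_i$. Apply (15) to small neighbourhoods of the boundaries of the $D_i$. Outside an event of arbitrarily small limiting probability, $M_n(D_i)>x_i$ implies that the grid point nearest the maximizer is counted. Conversely, outside that event a counted point gives $M_n(D_i)>x_i$ for its index $i$. Hence

$$P\{M_n(D_i)\le x_i\text{ for all }i\}-P\{N=0\}\to0.$$

Let $N_k$ be the number of free ordered $k$-tuples of counted points. Let $N_k'$ be the number of these that cease to be free when some further counted point is appended. By (3), (4) and (10), $EN_k\to\mu^k$. By Lemma 6, $EN_k'\to0$. Consequently, with probability tending to one,

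$$N_k=N(N-1)\cdots(N-k+1).$$

Moreover $N_{k+1}\ge(N_k-N_k')(N-k)$, so for $R>k$,

$$E[N_k;N>R]\le EN_k'+\frac{EN_{k+1}}{R-k}.$$

The variables $N=N_1$ are tight, and the last two displays show that every subsequential limit has factorial moments $\mu^k$. These determine the Poisson law with mean $\mu$. Thus $P\{N=0\}\to e^{-\mu}$, and the Theorem is proved. ∎

## Proof of Corollaries

*Corollary 1.* For bounded $x$ we have $x/(n\kappa)=o(\min(a,1-a))$. Now $J'\sim2a$ and $J''\to2$ at $0$, while $J'\sim1/(2(1-a))$ and $J''\sim1/(2(1-a)^2)$ at $1$. Hence

$$\frac{\lambda_n(a+x/(n\kappa))}{\lambda_n(a)}\to e^{-x}$$

locally uniformly. The Theorem and consistency of the sample covariance give (i). For (ii), apply the Theorem with $x=0$ to the open ball of radius $y$. This gives $P\{\tau_n\ge yT\}\to\exp\{-v_dy^d/2\}$.

In (iii), $\kappa$ is bounded away from zero, so $n\kappa\varepsilon\to0$. Thus centring is negligible for $t=O(T)$ outside $S$. In view of Lemma 5, it remains to exclude $|C_n(t)|>a$ for $t\in S$ with $|t|\ge R$.

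In Case II the proof of Lemma 5 applies unchanged. In Case I such an exceedance implies $|C_n(t)-C(t)|>c$. With probability tending to one, $C_n-C$ has a bounded Lipschitz constant. Hoeffding's inequality on a net of $S$ of small fixed mesh, which has $e^{o(n)}$ points, finishes the proof. ∎

*Corollary 2.* Put $\alpha(n,T)=J^{-1}(n^{-1}d\log T)$. Let $n,T\to\infty$ with $\log T=O(n)$. The matching equation gives $nJ(a)\sim d\log T$, so $a\sim\alpha(n,T)$ by concavity of $J^{-1}$. By the Theorem, $\Delta_n(T)/\alpha(n,T)\to1$ in probability.

Changing one observation changes $Z=n\Delta_n(T)$ by at most $2$. The bounded differences inequality [16] therefore gives

$$Ee^{\beta(Z-EZ)}\le e^{n\beta^2/2},\qquad\beta\in\mathbb R.\tag{16}$$

In particular $\operatorname{Var}\Delta_n(T)\le1/n$, and so $E\Delta_n(T)\sim\alpha(n,T)$. In this range we also have

$$c\sqrt{(\log T)/n}\le\alpha(n,T)\le\sqrt{(d\log T)/n},$$

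where the upper bound follows from $J(a)\ge a^2$.

Fix a small $\eta>0$, and put $n_i=\lfloor(1+\eta)^i\rfloor$ and $U_j=\exp\{(1+\eta)^j\}$. Consider the pairs $(i,j)$ for which $U_{j-1}\le T_n\le U_{j+1}$ for some $n_i\le n\le n_{i+1}$. For large $i$, (16) shows that

$$|\Delta_{n_i}(U_j)/\alpha(n_i,U_j)-1|\le\eta$$

except with probability $2U_j^{-c}$, where $c$ may depend on $\eta$. Next, the sequence

$$\sup_{|t|\le U_j}\Big|\sum_{n_i<l\le n}\big(e^{i\langle t,X_l\rangle}-C(t)\big)\Big|,\qquad n_i\le n\le n_{i+1},$$

is a submartingale. For large $i$ its final mean is at most $2\sqrt{\eta n_id\log U_j}$. By (16) and Doob's inequality, its maximum exceeds twice this bound with probability at most $U_j^{-c}$.

Along the pairs considered, $\log U_j/\log i\to\infty$, so the exceptional probabilities are summable. The Borel–Cantelli lemma, monotonicity in $T$ and concavity of $J^{-1}$ give

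$$\limsup_{n\to\infty}\Big|\frac{\Delta_n(T_n)}{\alpha(n,T_n)}-1\Big|\le K\sqrt\eta\qquad\text{almost surely},$$

with $K$ independent of $\eta$. Let $\eta\to0$. ∎
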